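# Generic Recovery of Strongly Connected Marked Bernoulli Processes from a Single Location

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the linear marked Bernoulli processes of Juditsky, Nemirovski, Xie and Xie when only one location is recorded. We assume that the locations are conditionally independent given the past, that the memory depth is at least five, and that the interaction graph is strongly connected with a loop at every location. For every such graph and almost all interaction coefficients, we recover the entire process from the moments of order at most four of the recorded sequence. This includes the number of locations, the memory depth, the graph and all coefficients, up to relabeling the hidden locations and their states. The procedure takes polynomially many operations of linear algebra in exact arithmetic, although the hidden Markov chain has exponentially many states. Applied to empirical moments, it gives a $\sqrt N$-consistent estimate, with constants depending on the process. The order four cannot be lowered in general. Under an explicit bound on the distances to the recorded location, which holds for the complete graph, no other process of the same or smaller size, generic or not, has the same moments.

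## I. Introduction

Models of discrete events are used to find out which events trigger or inhibit which others. Juditsky, Nemirovski, Xie and Xie [1] proposed a flexible model of this kind. At every time instant, each of $K$ locations is either silent or carries an event with one of $M$ marks. In the linear version of the model, the conditional probabilities of these outcomes depend additively on the last $d$ states of all locations. The conditional means are then linear in the parameters, which can therefore be recovered by convex optimization.

This approach requires every location to be recorded. In applications, most neurons of a circuit or most members of a social network are not, and even their number is unknown. The recorded data then form a function of a Markov chain with $(M+1)^{Kd}$ states, and the regressors needed by the estimates of [1] are missing. It is natural to ask how much of the interaction structure the data still contain, and whether it can be extracted without working with this large chain.

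In this paper we study the extreme case of one recorded location. We assume conditional independence of the locations, memory depth $d\ge5$, and a strongly connected interaction graph with all loops. Under these assumptions we prove the following.

- For every such graph and almost all coefficients, a procedure of polynomial arithmetic complexity recovers the whole process, up to relabeling, from the recorded moments of order at most four (Theorem 1). Apart from these moments, it needs only an upper bound on $Kd$.
- For the same coefficients, the procedure yields a $\sqrt N$-consistent estimate from one trajectory of length $N$ (Corollary 1). Moments of order at most three do not suffice in general (Proposition 1).
- If the distances to the recorded location satisfy condition (8) below, then no other process with at most as many locations and lags has the same moments (Theorem 2). This covers the unconstrained model, in which all pairs of locations may interact.

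The statistical guarantee is asymptotic. We do not claim a polynomial bound on the required length of the trajectory.

The idea of the procedure is as follows. Call a quadratic polynomial of the recorded sequence a *relation* if its conditional mean given the full state of the network is zero. Generically, relations can be found from moments of order four. Now replace every observation in a relation by its forecast. The result need not vanish, because forecasts ignore the variance of the noise. For a categorical variable this variance is a fixed quadratic function of the mean, so the result is a combination of quadratic polynomials attached to individual locations. We show that generically all such combinations within a certain range occur, and that the locations can be separated from their span. Memory is important here: each time step supplies a number of equations proportional to $Kd$, and a number of unknown variances proportional to $K$.

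Estimation of fully recorded Bernoulli autoregressions is studied in [1]–[4]. Ost and Reynaud-Bouret [5] allow unrecorded locations and approximate the conditional probabilities by functions of the recorded ones. For first-order vector autoregressions with independent non-Gaussian noise, Geiger et al. [6] generically identify the interactions among the recorded components when the hidden components do not outnumber them. Their generalized residual is a linear counterpart of our relations. Hidden structure is recovered in [7] under tree-like assumptions, and in [8], for Hawkes processes, when the hidden components have suitable recorded surrogates.

The closest question was raised by Benjamini, Helman Tov and Zhukovskii [9]. They observe one vertex of the noisy voter model, which is a linear Bernoulli process with $M=d=1$. They prove that this distinguishes almost all pairs of graphs for almost all noise levels, and they conjecture that it distinguishes all graphs other than stars. Our result reconstructs a directed network with signed interactions and marks. It needs longer memory and generic coefficients, so it does not settle their conjecture. Results on generic hidden Markov models [10], [11] do not apply to our processes, which form a null set among all chains of their size.

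Several of our tools are classical. Finding recursions from correlations between past and future belongs to realization theory [12], and the subspace iteration (6) is of a kind used in geometric control [13]. The last steps use simultaneous diagonalization [14], its block version [15], and the eigenvalue method for polynomial equations [16]. The new ingredients are the description of relations in Lemma 1 and the proof that the required rank conditions hold on every strongly connected graph with loops.

Section II presents the model, the procedure and its guarantees. Section III treats uniqueness among arbitrary processes. The rank conditions are verified in the Appendix.

## II. Recovering a spatio-temporal Bernoulli process from one location

### A. Multi-state model

We encode the state of location $k$ at time $t$ by a vector $\omega_{tk}\in\Xi=\{0,e_1,\dots,e_M\}\subset\mathbf R^M$, where $0$ means that no event occurs. Given the past, $\omega_{t1},\dots,\omega_{tK}$ are independent, and

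$$
\mathbf E\{\omega_{tk}\mid\text{past}\}=\nu_k+\sum_{s=1}^d\sum_{\ell=1}^K B^s_{k\ell}\,(\omega_{t-s,\ell}-\nu_\ell). \tag{1}
$$

The $B^s_{k\ell}$ are $M\times M$ matrices with entries of either sign. The right-hand side must lie in the simplex $\operatorname{conv}\Xi$ for every past. This is the linear $M$-state model of [1], written around its vector $\nu$ of event rates. In [1], conditional independence is assumed for likelihood estimation only.

Fix $\nu$ with every $\nu_k$ interior to the simplex, and fix a directed graph $\Gamma$ on the locations. Let $\mathcal B(\Gamma,\nu)$ consist of the arrays $B$ such that

- $B^s_{k\ell}=0$ unless $\ell\to k$ is an edge of $\Gamma$;
- the right-hand side of (1) is interior to the simplex for every past.

This set is an open convex neighborhood of zero in the space of arrays supported on $\Gamma$. "Almost all" refers to Lebesgue measure on that space.

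For $B\in\mathcal B(\Gamma,\nu)$, the blocks of $d$ consecutive observations form an irreducible aperiodic Markov chain. Its stationary probabilities are rational functions of $B$, and all unconditional expectations below are stationary. The map $u\mapsto\nu+\sum_sB^s(u-\nu)$ sends the product of the simplices into its interior, so it cannot fix a line through $\nu$. Hence $\nu$ is its only fixed point and equals the stationary mean.

**Assumption.** The memory depth satisfies $d\ge5$, and $\Gamma$ is strongly connected and contains every loop $k\to k$.

We record $Y_t=\omega_{to}$ at a single location $o$. Permuting the other locations, or permuting the $M+1$ states at one of them, preserves both the form (1) and the law of $Y$. We call such a change a *relabeling*. Recovery is possible only up to relabeling.

### B. Preliminaries on forecasts and relations

Let $\delta_k$ be the length of the shortest directed path from $k$ to $o$, and put

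$$
h=Kd,\qquad n=Mh,\qquad m=M(M+1)/2,\qquad r=2h-6.
$$

Since $\delta_k\le K-1$ and $d\ge5$, we have

$$
d-1+\delta_k\le r\quad\text{for all }k. \tag{2}
$$

The *state* $x$ consists of the vectors $x_{tk}=\omega_{tk}$, $0\le t<d$, and has $n$ scalar coordinates. Let $\mathcal P_j$ be the space of polynomials of degree at most $j$ in these coordinates. Let $\mathcal F_j$ be the space of their restrictions to $\Xi^h$.

For $u\in\mathbf R^M$ define the symmetric matrix

$$
q(u)=uu^T-\operatorname{Diag}(u),
$$

which vanishes exactly on $\Xi$. By its entries we mean the $m$ entries on or above the diagonal. An element of $\mathcal P_2$ vanishes on $\Xi^h$ if and only if it is a linear combination of entries of the $q(x_{tk})$. Indeed, subtracting such a combination makes it affine in each $x_{tk}$, and a polynomial with this property is determined by its values on $\Xi^h$.

Define the *forecasts* by $f_{tk}=x_{tk}$ for $0\le t<d$, and by the recursion (1), with $f$ in place of $\omega$, for $t\ge d$. They are affine in $x$, and $f_{tk}(x)=\mathbf E\{\omega_{tk}\mid x\}$. Put

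$$
\eta_t=f_{to},\qquad q_{tk}=q(f_{tk}),\qquad
\mathcal K_j=\operatorname{span}\{\text{entries of }q_{tk}:\ t\ge0,\ t+\delta_k\le j\}\subset\mathcal P_2 .
$$

Let $L$ act on polynomials by the substitution $x_{tk}\mapsto f_{t+1,k}$. Then $Lf_{tk}=f_{t+1,k}$ and $Lq_{tk}=q_{t+1,k}$ for all $t\ge0$.

A *statistic* is a formal polynomial $Q$ in the entries of $Y_0,Y_1,\dots$. It is a *relation* if $\mathbf E\{Q\mid x\}=0$ for all $x\in\Xi^h$. We write $\widehat Q=Q(\eta_0,\eta_1,\dots)$.

Let $\mathcal Q$ be the space of statistics of degree at most two in $Y_0,\dots,Y_{r+h}$ in which every quadratic monomial has at least one time index not exceeding $r$. Our main object is

$$
\mathcal W=\{\widehat Q:\ Q\in\mathcal Q\text{ is a relation}\}.
$$

Let $R(t)$ be the coefficient of $z^t$ in $(I-\sum_sB^sz^s)^{-1}$, with $R(t)=0$ for $t<0$, and put $G_k=R_{ok}$. A nonzero block $R_{k\ell}(s)$ requires a path from $\ell$ to $k$ with at most $s$ edges. Thus

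$$
R(0)=I,\qquad R_{k\ell}(s)\ne0\ \Rightarrow\ \delta_\ell\le\delta_k+s. \tag{3}
$$

For $Q=Y_t^TVY_{t'}$, let $\gamma_{jk}(Q)$ be the symmetric part of $G_k(t-j)^TVG_k(t'-j)$. Extend $\gamma_{jk}$ linearly, setting it to zero on affine statistics. Finally, put

$$
\Lambda=\{(j,k):d\le j\le r-\delta_k\},\qquad
\Phi(Q)=\big(\widehat Q,\ (\gamma_{jk}(Q))_{(j,k)\in\Lambda}\big).
$$

Thus $\Phi$ maps $\mathcal Q$ to $\mathcal P_2\times(\mathbf S^M)^\Lambda$, where $\mathbf S^M$ is the space of symmetric $M\times M$ matrices.

**Lemma 1.** *The map $Q\mapsto\mathbf E\{Q\mid x\}$ sends $\mathcal Q$ into $\mathcal F_2$, and $\mathcal W\subset\mathcal K_r$. If $\Phi$ is onto, then this map is onto $\mathcal F_2$ and $\mathcal W=\mathcal K_r$.*

*Proof.* Let $\varepsilon_{jk}$ be $\omega_{jk}$ minus its conditional mean (1). Then

$$
\omega_{tk}=f_{tk}(x)+\sum_{j=d}^t\sum_\ell R_{k\ell}(t-j)\varepsilon_{j\ell}.
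$$

Given $x$, these innovations are centered and pairwise uncorrelated, by the martingale property and conditional independence. Put $\Sigma_{jk}(x)=\mathbf E\{\varepsilon_{jk}\varepsilon_{jk}^T\mid x\}$. For $Q\in\mathcal Q$ we obtain, on $\Xi^h$,

$$
\mathbf E\{Q\mid x\}=\widehat Q+\sum_{(j,k)\in\Lambda}\langle\gamma_{jk}(Q),\Sigma_{jk}\rangle . \tag{4}
$$

Pairs outside $\Lambda$ do not contribute, since $G_k(s)=0$ for $s<\delta_k$. The same computation applied to the identity $q(\omega_{tk})=0$ gives

$$
-q_{tk}=\sum_{j=d}^t\sum_\ell R_{k\ell}(t-j)\,\Sigma_{j\ell}\,R_{k\ell}(t-j)^T. \tag{5}
$$

By (3), the equations (5) with $(t,k)\in\Lambda$ involve only pairs $(j,\ell)\in\Lambda$, and they form a triangular system with identity diagonal. Therefore the entries of the $\Sigma_{jk}$ and those of the $q_{jk}$, for $(j,k)\in\Lambda$, span the same subspace of $\mathcal F_2$. In particular, (4) belongs to $\mathcal F_2$.

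If $Q$ is a relation, then $\widehat Q$ agrees on $\Xi^h$ with an element of $\mathcal K_r$. The difference is a combination of entries of the $q_{tk}$ with $t<d$, and so lies in $\mathcal K_r$ by (2).

Suppose that $\Phi$ is onto. Every $w\in\mathcal K_r$ agrees on $\Xi^h$ with $-\sum_\Lambda\langle\gamma_{jk},\Sigma_{jk}\rangle$ for some $\gamma$. Any $Q$ with $\Phi(Q)=(w,\gamma)$ is then a relation by (4). Taking instead $\Phi(Q)=(w,0)$ with arbitrary $w\in\mathcal P_2$ shows that all of $\mathcal F_2$ is attained. $\square$

### C. Regular processes

We call $B$ *regular* if the following rank conditions hold.

**(R1)** The constant $1$ and the entries of $\eta_0,\dots,\eta_{h-1}$ form a basis of $\mathcal P_1$, and $\Phi$ is onto.

**(R2)** The entries of the $q_{tk}$ with $0\le t<h(d-1)/2$ and $1\le k\le K$ are linearly independent modulo $\mathcal P_1$.

**(R3)** Let $H=2(n+1)^3$. If $\psi\in\mathcal F_2$ and $\mathbf E\{\psi(x)\varphi\}=0$ for every polynomial $\varphi$ of degree at most two in $Y_{-H},\dots,Y_{-1}$, then $\psi=0$.

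Since $d\ge5$, condition (R2) covers all $t<2h$, and in particular all $t\le r+1$. This is the reason for our bound on the memory depth.

**Lemma 2.** *Under the Assumption, for every $o$ and $\nu$, almost all $B\in\mathcal B(\Gamma,\nu)$ are regular.*

The proof is given in the Appendix. We also need a simple fact about the spaces $\mathcal K_\delta$.

**Lemma 3.** *Let $\delta\ge1$, and let $U$ be spanned by $1$ and the entries of the $x_{tk}$ with $\delta_k<\delta$. Every $w\in\mathcal K_\delta$ has the form*

$$
w=\sum_{k:\,\delta_k=\delta}\langle C_k,q(x_{0k})\rangle+(\text{a polynomial in elements of }U),
$$

*and every collection of matrices $C_k\in\mathbf S^M$ occurs.*

*Proof.* It suffices to show that the entries of $f_{tk}$ lie in $U$ when $\delta_k<\delta$ and $t+\delta_k\le\delta$. This is clear for $t<d$. For $t\ge d$, every edge $\ell\to k$ satisfies $\delta_\ell\le\delta_k+1\le\delta-d+1<\delta$. Also $t-s+\delta_\ell\le\delta$ for $s\ge1$. The claim follows from (1) by induction on $t$. $\square$

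### D. Recovery procedure

The input is a bound $\bar h\ge Kd$ and the moments of order at most four of $(Y_t)_{-\bar H\le t\le3\bar h}$, where $\bar H=2(M\bar h+1)^3$. We describe each step together with its justification for regular $B$. A *random element* of a subspace is the orthogonal projection onto it of a standard Gaussian vector.

**Step 1: relations.** Call a polynomial $\varphi$ of degree at most two in $Y_{-\bar H},\dots,Y_{-1}$ a *test*. By the Markov property,

$$
\mathbf E\{Q\varphi\}=\mathbf E\big\{\mathbf E\{Q\mid x\}\,\varphi\big\}.
$$

By Lemma 1 and (R3), an affine statistic or an element of $\mathcal Q$ is a relation if and only if it is orthogonal to all tests. Relations are therefore found as the kernel of a matrix of moments.

**Step 2: forecasts.** By (R1), $h$ is the least $j$ for which there is a nonzero affine relation in $Y_0,\dots,Y_j$. These relations express $\eta_h$ through $1,\eta_0,\dots,\eta_{h-1}$.

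Use the entries of $\eta_0,\dots,\eta_{h-1}$ as affine coordinates on $\mathbf R^n$. In these coordinates we know $L$ and all $\eta_t$. Hence we can compute $\mathcal W$, which equals $\mathcal K_r$ by Lemma 1.

**Step 3: descent.** The map $L$ raises $t+\delta_k$ by one in every generator of $\mathcal K_j$. By (R2),

$$
\mathcal K_{j-1}=\{w\in\mathcal K_j:\ Lw\in\mathcal K_j\},\qquad 1\le j\le r. \tag{6}
$$

This gives all the spaces $\mathcal K_j$, $j\le r$. We obtain $K$ from $\dim\mathcal K_r-\dim\mathcal K_{r-1}=mK$, and then $d=h/K$.

**Step 4: locations.** We find the spaces $V_k=\operatorname{span}\{1,\text{ entries of }x_{0k}\}$ in order of increasing $\delta_k$, starting from $x_{0o}=\eta_0$. Write $X_k$ for $V_k$ modulo constants.

Suppose that the $V_k$ with $\delta_k<\delta$ are known. Then so is the space $U$ of Lemma 3, which is spanned by their images under $1,L,\dots,L^{d-1}$.

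Consider directions $\xi\in\mathbf R^n$ along which all elements of $U$ are constant. For $w\in\mathcal K_\delta$, let $D_w\xi$ be the derivative of $w$ along $\xi$, taken modulo constants. Lemma 3 gives

$$
D_w\xi=2\sum_{k:\,\delta_k=\delta}\xi_{0k}^TC_k\,x_{0k}, \tag{7}
$$

where the vectors $\xi_{0k}$ can be arbitrary.

For a random $w$, all $C_k$ are invertible, so the range of $D_w$ is $X=\bigoplus_{\delta_k=\delta}X_k$. For every $w'\in\mathcal K_\delta$, the operator $D_{w'}D_w^{-1}$ is then well defined on $X$ and has the matrix $\bigoplus_k C_k'C_k^{-1}$.

Compute the space of operators on $X$ that commute with all these operators. Taking $C'_k=vv^T$ and all other blocks zero shows that every vector $v$ in block $k$ is an eigenvector of any such operator. Thus this space consists exactly of the operators that are scalar on each $X_k$. The eigenspaces of a random element are the spaces $X_k$, and these determine the $V_k$.

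**Step 5: marks.** Let $\delta_k=\delta\ge1$. The elements of $\mathcal K_\delta$ that are polynomials in elements of $V_k$ are exactly the combinations of entries of $q(x_{0k})$. Indeed, such an element agrees with one of these combinations modulo $\mathcal P_1$, and $\mathcal K_\delta\cap\mathcal P_1=0$ by (R2).

Modulo these combinations, the product of two elements of $V_k$ equals a unique element of $V_k$. This computable product makes $V_k$ the algebra of functions on $\Xi$. Multiplication by a random element has $M+1$ distinct real eigenvalues. Its spectral projectors, applied to $1$, give the indicators of the $M+1$ states. Any $M$ of them form $x_{0k}$, up to relabeling.

**Step 6: coefficients.** Expand $L^dx_{0k}$ in the basis formed by $1$ and the entries of $L^tx_{0\ell}$, $0\le t<d$:

$$
L^dx_{0k}=c_k+\sum_{s,\ell}B^s_{k\ell}\,L^{d-s}x_{0\ell}.
$$

This gives $B$. The vector $\nu$ is the unique solution of $\nu=c+\sum_sB^s\nu$.

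All spaces used above have dimension polynomial in $M\bar h$. For almost all $B$, the nonzero kernels are exactly the edges of $\Gamma$. Together with Lemma 2, this proves our main result.

**Theorem 1 (Recovery from one location).** *Let $d\ge5$, let $\Gamma$ be strongly connected with all loops, and let $M$, $o$ and the interior rate vector $\nu$ be arbitrary. For almost all $B\in\mathcal B(\Gamma,\nu)$, the above procedure returns $K$, $d$, $\Gamma$, $\nu$ and $B$, up to relabeling, with probability one. It uses only a bound $\bar h\ge Kd$ and exact moments of $Y$ of order at most four. The number of arithmetic operations and eigendecompositions, and the sizes of all matrices, are polynomial in $M\bar h$.*

### E. Statistical guarantees

**Corollary 1 (Estimation from one trajectory).** *In the setting of Theorem 1, there is a randomized estimate based on $Y_1,\dots,Y_N$ and $\bar h$ with the following property. For almost all $B$ and every initial state, it finds $K$, $d$ and $\Gamma$ with probability tending to one, and it estimates $(\nu,B)$ with error $O_P(N^{-1/2})$, up to relabeling.*

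*Proof.* The underlying chain is finite, irreducible and aperiodic. Hence the finitely many empirical moments have errors $O_P(N^{-1/2})$.

Represent subspaces by orthogonal projectors, and draw the Gaussian vectors in advance. The exact procedure is then a finite sequence of arithmetic operations and operations of two further kinds:

- computing the rank, kernel, range or pseudoinverse of a matrix;
- computing the spectral projectors of a diagonalizable matrix with real eigenvalues.

With empirical input, discard singular values below $N^{-1/4}$ in operations of the first kind. In those of the second kind, group eigenvalues at distance below $N^{-1/4}$.

We use two standard perturbation facts [17]. A perturbation of size $\epsilon$ moves the singular values of a fixed matrix by $O(\epsilon)$, and after truncation to the original rank it changes the pseudoinverse and the projectors onto the kernel and range by $O(\epsilon)$. For a fixed diagonalizable matrix, it changes the eigenvalues and the total projector of each eigenvalue group by $O(\epsilon)$.

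By induction along the procedure, all discrete decisions are correct with probability tending to one, and all numerical errors are $O_P(N^{-1/2})$. Finally, declare an edge when its estimated kernel has norm above $N^{-1/4}$. $\square$

**Proposition 1 (Order three does not suffice).** *Let $M=1$, $K\ge2$ and $\nu_k=1/2$ for all $k$, and let the Assumption hold. For almost every $B\in\mathcal B(\Gamma,\nu)$, a continuum of arrays in $\mathcal B(\Gamma,\nu)$ gives the same moments of $Y$ of order at most three.*

*Proof.* The process is invariant under exchanging $0$ and $1$ everywhere, so its centered moments of odd order vanish. The sequence $\operatorname{Cov}(Y_0,Y_t)=\operatorname{Cov}(Y_0,\eta_t(x))$ satisfies the recursion of order $h$ given by the characteristic polynomial of $L$ on $\mathcal P_1$ modulo constants. Its first term is $1/4$.

The moments in question are therefore determined by $2h-1$ analytic functions of $B$. The graph has $K$ loops and at least $K$ other edges, so $B$ has at least $2h$ free coordinates. The Jacobian of these functions attains its maximal rank almost everywhere, and the claim follows from the constant rank theorem. $\square$

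## III. Uniqueness among all processes

Theorem 1 separates a regular process from all other regular processes. We now exclude irregular competitors as well, provided that

$$
M(M+1)\,D\le Kd(d-5),\qquad\text{where } D=\sum_{k\ne o}(\delta_k-1). \tag{8}
$$

For the complete graph $D=0$, so (8) holds for all $K$, $M$ and $d\ge5$. It also holds, for any recorded location, for the nearest-neighbor graphs with $(K,d,M)=(8,8,1)$ and $(10,8,2)$ used in the simulations of [1].

**Theorem 2 (Global uniqueness).** *Let the Assumption and (8) hold, and let $B$ be regular. Consider any stationary process of the form (1) with $M$ marks, at most $K$ conditionally independent locations, and memory depth at most $d$. Its graph is arbitrary and its conditional probabilities may vanish. If one of its locations has the same moments of order at most four as $Y$, then it is a relabeling of the original process.*

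*Proof.* We mark the objects of the competitor by primes. We pad its kernels with zeros to depth $d$, and take its graph to consist of its nonzero kernels.

*Identifying the forecasts.* A relation of the competitor that is affine or belongs to $\mathcal Q$ is orthogonal to all tests, so it is a relation of the original process. By (R1), the constant $1$ and the entries of $\eta'_0,\dots,\eta'_{h-1}$ are therefore independent. It follows that $K'=K$, that these elements form a basis of $\mathcal P_1'$, and that every location of the competitor has a path to $o$. The proofs of Lemmas 1 and 3 need nothing more, so both lemmas apply to the competitor.

The relations of the original process have codimension $\dim\mathcal F_2$ in $\mathcal Q$, and those of the competitor have codimension at most $\dim\mathcal F_2$. Hence the two spaces of relations coincide. Identifying $\eta'_t$ with $\eta_t$ for $t<h$ now identifies $L'$ with $L$ and $\mathcal W'$ with $\mathcal W$. Lemma 1 gives $\mathcal K_r\subset\mathcal K'_r$.

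For $j\ge r$, both families satisfy $\mathcal K_{j+1}=\mathcal K_j+L\mathcal K_j$. Thus

$$
\mathcal K_j\subset\mathcal K'_j,\qquad j\ge r. \tag{9}
$$

*Independence for the competitor.* We claim that the entries of the $q'_{tk}$ with $t+\delta'_k\le r+1$ are independent modulo $\mathcal P_1$. All dimensions in this part of the proof are taken modulo $\mathcal P_1$.

Suppose there is a dependency. Applying powers of $L$ gives, for every $j\ge r+1$, a dependency whose largest value of $t+\delta'_k$ is $j$. Hence $\dim\mathcal K'_j-\dim\mathcal K'_{j-1}\le mK-1$ for these $j$. Put $J=mD+1$. Since $\delta'_k\ge1$ for $k\ne o$,

$$
\dim\mathcal K'_{r+J}\le m\big[K(r+J+1)-(K-1)\big]-J.
$$

By (8), $r+J<h(d-1)/2$. So (R2) gives

$$
\dim\mathcal K_{r+J}=m\big[K(r+J+1)-(K-1)\big]-mD.
$$

This contradicts (9) and proves the claim. Consequently (6) holds for the competitor. The operation in (6) preserves inclusions, so $\mathcal K_\delta\subset\mathcal K'_\delta$ for all $\delta\le r$.

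*Matching the locations.* We show by induction that the locations at distance $\delta$ from $o$ have the same variables in both processes, up to relabeling. For $\delta=0$, both variables equal $\eta_0$. Suppose that the claim holds below $\delta$. Then the space $U$ of Lemma 3 is the same for both processes.

Let $\delta_k=\delta$ and $0\ne v\in X_k$. Some $w\in\mathcal K_\delta\subset\mathcal K'_\delta$ equals $v^2$ modulo $\mathcal P_1$. The map $D_w$ has rank one and its range is spanned by $v$. By (7) for the competitor, $v\in X'_\ell$ for some $\ell$ with $\delta'_\ell=\delta$.

A real vector space covered by finitely many subspaces lies in one of them. Comparing dimensions, we get $V_k=V'_\ell$ for some such $\ell$. By the argument of Step 5 for the competitor, the entries of $q(x_{0k})$ lie in the span of those of $q(x'_{0\ell})$. Both spans have dimension $m$, so they coincide. The two algebra structures on $V_k$ therefore agree, and so do the indicators of the states.

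Conversely, let $\delta'_\ell=\delta$. A variable of $\ell$ appears in the competitor's expansion of $L^dx_{0k}$ for some matched location $k$ at distance $\delta-1$. In the original process, this expansion involves only locations at distance at most $\delta$, and all of these have been matched. By uniqueness of the expansion, $\ell$ has been matched too.

All variables are thus identified, and Step 6 shows that the parameters agree. $\square$

*Remark* [Scope]. Locations with no path to $o$ do not affect $Y$. The results therefore also apply inside a larger network, to the set of locations having a path to $o$, whenever this set satisfies the Assumption. We leave open the cases $d\le4$, hidden inputs that receive no feedback from $o$, and the removal of condition (8) from Theorem 2.

## Appendix: Proof of Lemma 2

Conditions (R1) and (R2) assert full rank of matrices whose entries are polynomials in $B$. It suffices to verify each of them at one array supported on $\Gamma$, which need not define a process. Condition (R3) concerns a matrix of rational functions, and will be reduced to a verification at one point of $\mathcal B(\Gamma,\nu)$. We use a different array for each condition. In all of them, every block $B^s_{k\ell}$ is a multiple of $I_M$.

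### A. Responses on a tree

Consider a tree on the $K$ locations rooted at $o$. Let $\tau_k$ be the depth of $k$, and let $\pi(k)$ be the neighbor of $k\ne o$ toward the root. Choose multiplicatively independent positive numbers $\kappa$ and $\lambda_{ki}$, for $k\le K$ and $i\le d$, and choose $\epsilon>0$. All of them may be arbitrarily small. Put

$$
a_k(z)=\prod_{i=1}^d(1-\lambda_{ki}z),\qquad
b_k(z)=\epsilon z(1-\lambda_{\pi(k),1}z)(1-\lambda_{\pi(k),2}z)(1-\kappa z)^{d-3},
$$

$$
g_o=1/a_o,\qquad g_k=g_{\pi(k)}\,b_k/a_k,\qquad \chi=\prod_k a_k.
$$

Write $g_k[t]$ for the Taylor coefficients of $g_k$, with $g_k[t]=0$ for $t<0$. Let $\mathcal E$ be the span of the $h$ sequences $(\lambda_{ki}^t)_{t\ge0}$. Equivalently, $\mathcal E$ consists of the sequences with generating function $P/\chi$, where $\deg P<h$. An element of $\mathcal E$ is determined by any $h$ consecutive values.

The product formula for $g_k$ shows the following.

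- The polynomial $Z_k=\chi g_k$ has degree $h-d$ and a zero of order $\tau_k$ at the origin. Its other zeros are among $1/\kappa$ and the $1/\lambda_{\ell i}$ with $\ell\ne k$.
- Each $1/\lambda_{ki}$ is a pole of $g_k$. It can be a pole of another $g_\ell$ only if $\tau_\ell>\tau_k$.
- For $i=1,2$, the point $1/\lambda_{ki}$ is a pole of $g_k$ alone, since the factors $b_\ell$ with $\pi(\ell)=k$ cancel it.

**Lemma 4.** *(i) The sequences $g_k[\,\cdot-j]$, for $0\le j<d$ and $k\le K$, form a basis of $\mathcal E$.*

*(ii) Let $\rho\ge2h-d-1$ and $A\in\mathcal E\otimes\mathcal E$. Suppose that*

$$
A(t,t')+\sum_k\sum_{j\ge d}c_{jk}\,g_k[t-j]\,g_k[t'-j]=0,\qquad 0\le t\le\rho\le t'<\rho+h. \tag{10}
$$

*Then $c_{jk}=0$ for $d\le j\le\rho-\tau_k$, and $A=0$.*

*Proof.* (i) These $h$ sequences belong to $\mathcal E$ because $\deg(z^jZ_k)<h$. Suppose that $\sum_kp_kg_k=0$ with $\deg p_k<d$, and take a deepest $k$ with $p_k\ne0$. Then $p_k$ must vanish at the $d$ points $1/\lambda_{ki}$, which is impossible.

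(ii) Fix $t\le\rho$. Only the terms with $j\le\rho-\tau_k$ contribute to (10). For $t'\ge\rho$, the left-hand side is therefore a combination of the $h$ exponentials $\lambda_{ki}^{t'}$. It vanishes at $h$ consecutive points, so each coefficient is zero.

Fix $k$ and put $C(z)=\sum_{j=d}^{\rho-\tau_k}c_{jk}z^j$. For $i=1,2$, the exponential $\lambda_{ki}^{t'}$ occurs in $g_k$ and in no other $g_\ell$. The vanishing of its coefficient shows that the sequence

$$
t\mapsto\sum_jc_{jk}\lambda_{ki}^{-j}g_k[t-j]
$$

agrees with an element of $\mathcal E$ for $0\le t\le\rho$. Pass to generating functions, multiply by $\chi$, and replace $z$ by $\lambda_{ki}z$. We obtain polynomials $P_i$ of degree below $h$ with

$$
C(z)Z_k(\lambda_{ki}z)\equiv P_i(z)\pmod{z^{\rho+1}},\qquad i=1,2. \tag{11}
$$

Hence $P_1(z)Z_k(\lambda_{k2}z)\equiv P_2(z)Z_k(\lambda_{k1}z)$ modulo $z^{\rho+1}$. Both sides have degree at most $2h-d-1\le\rho$, so they are equal.

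By multiplicative independence, $Z_k(\lambda_{k1}z)$ and $Z_k(\lambda_{k2}z)$ have no common zero except the origin. Also $z^{\tau_k}$ divides $P_1$ by (11). It follows that $P_1(z)=S(z)Z_k(\lambda_{k1}z)$ for a polynomial $S$ of degree below $d$.

Now (11) gives $C\equiv S$ modulo $z^{\rho+1-\tau_k}$. All terms of $C$ have degrees between $d$ and $\rho-\tau_k$, so $C=0$.

Finally, (10) now says that $A$ vanishes on a rectangle with at least $h$ consecutive points on each side. Thus $A=0$. $\square$

### B. Condition (R1)

Take a tree of shortest paths to $o$, so that $\tau_k=\delta_k$. Identify a kernel with its generating function $\sum_sB^s_{k\ell}z^s$. Give the loop at $k$ the kernel $(1-a_k)I_M$, give the edge $k\to\pi(k)$ the kernel $b_kI_M$, and set all other kernels to zero. Then $G_k(t)=g_k[t]I_M$.

The linear part of the recursion (1) acts separately on each mark. For one mark it has $h$ initial values. The responses $g_k[\,\cdot-j]$ to impulses at times $0\le j<d$ are among its outputs at $o$. By Lemma 4(i), the map from initial values to outputs is therefore a bijection onto $\mathcal E$. This proves the first part of (R1).

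Affine statistics thus produce all pairs $(w,0)$ with $w\in\mathcal P_1$. It remains to show that $\Phi$ is onto modulo these pairs.

A linear functional on the quotient consists of a symmetric bilinear form $\mathcal A$ on $\mathcal P_1$ modulo constants, and of matrices $C_{jk}\in\mathbf S^M$, $(j,k)\in\Lambda$. Suppose that it annihilates the range of $\Phi$. Applying it to the monomial $(Y_t)_p(Y_{t'})_{p'}$ gives

$$
\mathcal A\big((\eta_t)_p,(\eta_{t'})_{p'}\big)+\sum_{(j,k)\in\Lambda}(C_{jk})_{pp'}\,g_k[t-j]\,g_k[t'-j]=0
$$

for $0\le t\le r\le t'<r+h$. The first term belongs to $\mathcal E\otimes\mathcal E$, and $r\ge2h-d-1$. By Lemma 4(ii), all $C_{jk}$ vanish and the first term is identically zero. By the first part of (R1), $\mathcal A=0$. Hence $\Phi$ is onto.

### C. Condition (R2)

We construct kernels whose exponential solutions are concentrated at single locations, to different degrees.

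Choose multiplicatively independent positive numbers $\mu_i$, indexed by pairs $i=(k,a)$ with $0\le a<d$. Put $\alpha_k(\lambda)=\prod_a(\lambda-\mu_{(k,a)})$. For small $\epsilon>0$, let $P_k$ be the polynomial of degree below $d$ with

$$
P_k(\mu_{(k,a)})=\epsilon^{Ka},\qquad 0\le a<d.
$$

As $\epsilon\to0$, it converges to a polynomial whose only zeros are the $\mu_{(k,a)}$ with $a\ge1$.

Attach a weight $w_{k\ell}$ to every edge $\ell\to k$ with $\ell\ne k$, and set all other weights to zero. Define the kernels by

$$
\lambda^dI_M-\sum_sB^s_{kk}\lambda^{d-s}=\alpha_k(\lambda)I_M,\qquad
\sum_sB^s_{k\ell}\lambda^{d-s}=\epsilon w_{k\ell}P_\ell(\lambda)I_M\quad(\ell\ne k).
$$

The sequence $\lambda^tu_ke_p$ solves the linear part of (1) exactly when

$$
\alpha_k(\lambda)u_k=\epsilon\sum_\ell w_{k\ell}P_\ell(\lambda)u_\ell,\qquad k\le K. \tag{12}
$$

Fix $i=(\ell,a)$ and set $u_\ell=1$. For $\lambda$ near $\mu_i$, solve the equations (12) with $k\ne\ell$ by a Neumann series. As $(\lambda,\epsilon)\to(\mu_i,0)$,

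$$
u_k=P_\ell(\lambda)\,\epsilon^{\operatorname{dist}(\ell,k)}\big(\theta_{ki}+o(1)\big),\qquad k\ne\ell.
$$

Here $\theta_{ki}$ is a sum over the shortest paths from $\ell$ to $k$, which exist by strong connectivity. Each path contributes the product of its weights times a nonzero constant. Distinct paths give distinct monomials, so we may fix the weights with all $\theta_{ki}\ne0$.

The remaining equation has the form $\alpha_\ell(\lambda)=\epsilon P_\ell(\lambda)S(\lambda,\epsilon)$, where $S$ is analytic near $(\mu_i,0)$. Since $\mu_i$ is a simple zero of $\alpha_\ell$, this equation has a solution $\lambda_i\to\mu_i$, and

$$
|\lambda_i-\mu_i|=O\big(\epsilon|P_\ell(\lambda_i)|\big).
$$

Also $P_\ell(\lambda_i)=\epsilon^{Ka}+O(|\lambda_i-\mu_i|)$. Together these give $P_\ell(\lambda_i)=\epsilon^{Ka}(1+o(1))$.

For each $i=(\ell,a)$ we have thus found a solution $(\lambda_i,u_{\cdot i})$ of (12). With positive constants $c$ and $C$, it satisfies

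$$
u_{\ell i}=1,\qquad c\,\epsilon^{Ka+K-1}\le|u_{ki}|\le C\epsilon^{Ka+1}\quad(k\ne\ell). \tag{13}
$$

Suppose that $\sum_{t,k}\langle C_{tk},q_{tk}\rangle\in\mathcal P_1$, where $C_{tk}\in\mathbf S^M$ and $0\le t<h(d-1)/2$. Fix marks $p,p'$ and put $c_k(z)=\sum_t(C_{tk})_{pp'}z^t$. Differentiate along the initial values of solution $i$ with mark $p$, and along those of solution $j$ with mark $p'$. This gives

$$
\sum_{k'}c_{k'}(\lambda_i\lambda_j)\,u_{k'i}u_{k'j}=0. \tag{14}
$$

Keep the equations with $i=(k,a)$, $j=(\ell,a')$ and $a'<a$. By (13),

$$
|u_{ki}u_{kj}|\ge c\,\epsilon^{Ka-1},\qquad u_{k'i}u_{k'j}=O(\epsilon^{Ka+1})\quad(k'\ne k).
$$

After division by $u_{ki}u_{kj}$, equation (14) therefore converges to $c_k(\mu_i\mu_j)=0$.

For each $k$ there are exactly $Kd(d-1)/2=h(d-1)/2$ such pairs, and their products $\mu_i\mu_j$ are distinct. The limiting system for the coefficients of the $c_k$ is block diagonal, with invertible Vandermonde blocks. It remains invertible for small $\epsilon$. So all $C_{tk}$ vanish, which proves (R2).

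### D. Condition (R3)

*Two reductions.* Let $T$ be the transition operator of the chain of states. Every element of $\mathcal F_j$ has a representative of degree at most $j$ that is affine in each $x_{tk}$. By conditional independence, $T$ acts on such representatives as $L$. Thus $T$ preserves each $\mathcal F_j$.

The matrix of $T$ on $\mathcal F_2$ is polynomial in $B$. When $B^d_{kk}=I_M$ and all other blocks vanish, $L$ permutes the variables. So $T$ is invertible on $\mathcal F_2$ for almost all $B$. By stationarity,

$$
\mathbf E\{\psi(x)\varphi(Y_{-H},\dots,Y_{-1})\}=\mathbf E\{(T^d\psi)(x)\varphi(Y_{d-H},\dots,Y_{d-1})\}.
$$

It therefore suffices to prove (R3) with the window of tests shifted to end at time $d-1$.

Next, put $y=x_{d-1,o}$. For $a,b\ge0$,

$$
\mathbf E\{\psi(x)\,(Y_{d-1-a})_p\,(Y_{d-1-a-b})_{p'}\}=\mathbf E\{y_{p'}\,T^b(y_p\,T^a\psi)\},
$$

and a similar formula holds for tests of degree one. We have $\dim\mathcal F_3\le(n+1)^3$. By the Cayley–Hamilton theorem, these quantities vanish for all $a,b$ if they vanish for $a,b<(n+1)^3$.

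It remains to find one $B\in\mathcal B(\Gamma,\nu)$ for which no nonzero $\psi\in\mathcal F_2$ is orthogonal to all polynomials of degree at most two in $(Y_t)_{t<d}$.

*The example.* Take a spanning tree of paths leaving $o$. Give the loop at $k$ the kernel $(1-a_k)I_M$, give the edge $\pi(k)\to k$ the kernel $b_kI_M$, and set all other kernels to zero. The blocks $R_{k\ell}(s)$ are then scalar, and $R_{ko}(s)=g_k[s]$. Choose the parameters of the construction so small that $B\in\mathcal B(\Gamma,\nu)$ and

$$
\sum_\ell\sum_{s\ge1}R_{k\ell}(s)^2\le\tfrac12\quad\text{for all }k. \tag{15}
$$

The location $o$ is autonomous. Conditionally on its whole trajectory $Y$, the other locations still evolve according to (1), so their innovations are centered and uncorrelated. Put $F_{tk}=\mathbf E\{\omega_{tk}\mid Y\}$. The sequence $F_{\cdot k}-\nu_k$ is obtained from $Y-\nu_o$ by the causal summable filter $a_og_k$. In particular $F_{to}=Y_t$. Moreover,

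$$
\omega_{tk}=F_{tk}+\sum_{\ell\ne o}\sum_{j\le t}R_{k\ell}(t-j)\varepsilon_{j\ell}.
$$

As in (5), the bounded matrices $\Sigma_{j\ell}=\mathbf E\{\varepsilon_{j\ell}\varepsilon_{j\ell}^T\mid Y\}$ satisfy

$$
-q(F_{tk})=\sum_{\ell\ne o}\sum_{j\le t}R_{k\ell}(t-j)^2\,\Sigma_{j\ell},\qquad k\ne o.
$$

By (15), this system can be inverted by a Neumann series. As in (4), every $\psi\in\mathcal P_2$ therefore satisfies

$$
\mathbf E\{\psi(x)\mid Y\}=\psi(F)+\sum_{k\ne o}\sum_{j<d}\langle C_{jk},q(F_{jk})\rangle \tag{16}
$$

with absolutely summable $C_{jk}\in\mathbf S^M$. Here $j$ ranges over all integers below $d$, and $\psi(F)$ means that $F_{tk}$ is substituted for $x_{tk}$.

Suppose that $\psi$ is orthogonal to all polynomials of degree at most two in $(Y_t)_{t<d}$. The right-hand side of (16) is a series of degree at most two in these variables, with absolutely summable coefficients. It is a uniform limit of such polynomials, so it is orthogonal to itself and vanishes almost surely. It is continuous, and every finite word of $Y$ has positive probability. Hence it vanishes on all sequences with values in $\Xi$.

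By the argument in Section II-B, this series is a summable combination of entries of the $q(Y_j)=q(F_{jo})$. Include these terms in the sum in (16) as the terms with $k=o$. Then absorb all terms with $0\le j<d$ into $\psi$, which does not change $\psi$ on $\Xi^h$. We obtain an identity of formal series in $Y$:

$$
\psi(F)+\sum_k\sum_{j<0}\langle C_{jk},q(F_{jk})\rangle=0. \tag{17}
$$

For $t\ge0$ and a mark $p$, consider the finitely supported direction that changes $Y_{d-1-i}$ by $g_o[t-i]e_p$ for all $i\ge0$. Since $(a_og_k)g_o=g_k$, it changes $F_{d-1-i,k}$ by $g_k[t-i]e_p$.

Differentiate (17) along the directions $(t,p)$ and $(t',p')$. The result is an identity of the form (10), valid for all $t,t'\ge0$, with

$$
c_{ik}=2\,(C_{d-1-i,k})_{pp'},\qquad i\ge d.
$$

The coefficients of $A$, in the product basis given by Lemma 4(i), are the second derivatives of $\psi$ for the marks $p,p'$.

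Lemma 4(ii), with arbitrarily large $\rho$, shows that all $C_{jk}$ in (17) vanish and that $\psi$ is affine. Differentiating (17) once and applying Lemma 4(i) shows that $\psi$ is constant. By (17), this constant is zero.

This proves (R3) for almost all $B$ and completes the proof of Lemma 2. $\square$
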